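# A Short Proof of the Equilibrium Characterization for Socially Stable, Cycle-Free Quantization Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantization game of Mani, Varshney, and Pentland, agents relay quantized signals through a network, and each is judged against an original signal that she may never see. Their main theorem concerns squared error and socially stable strategies on a cycle-free network. It says that the Nash equilibria are exactly the profiles in which every agent optimally quantizes what she observes. We prove this from one linear identity for the biases of words, without log-concavity, uniqueness of optimal quantizers, or induction over the network. Under social stability, the identity also shows that the true and observed centroid conditions are equivalent and hold at every equilibrium, even with cycles. We reprove existence of equilibrium under the original hypotheses, which, read literally, exclude communication once there are two words. We therefore also prove existence for sufficiently infrequent communication, given smooth log-concave sources and smooth translation probabilities.

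> *"When I use a word … it means just what I choose it to mean—neither more nor less."* — L. Carroll, *Through the Looking-Glass*, ch. 6

## I. Introduction

Someone who hears a quantity described at second hand cannot compare her own description with the truth. She can only compare it with what she heard. If every speaker's words are correct on average, she might lose nothing by using this second comparison, and her own words might then be correct on average too.

Mani, Varshney, and Pentland [1], [2] made this precise in a network game of quantizer design. Related two-player models include strategic information transmission [3], Voronoi languages [4], and signaling with log-concave sources [5]. The analysis in [1] starts with existence of equilibrium (Proposition 1). It then restricts to socially stable strategies, under which the translation of words between neighbors is fixed, and derives centroid conditions (Theorem 1 and Corollary 1). It culminates in Theorem 2, which we take as the main theorem: without cycles, true and observed distortion give the same equilibria. The proof passes through uniqueness of locally optimal quantizers for log-concave densities, an expansion of the loss, and an induction over layers of the network. We know of no proof outside [1], [2].

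Here we follow the *bias* of each word. Under social stability, the vectors of true and observed biases satisfy

$$\hat{\mathbf b}=(\mathbf I-\mathbf T)\mathbf b,$$

where $\mathbf T$ records how words are translated and $\mathbf I-\mathbf T$ is invertible. On a cycle-free network, either notion of equilibrium makes one of these vectors vanish, and hence both. Each agent's two losses then differ by a constant, which proves the theorem.

The ingredients have precedents. The centroid condition is Lloyd's [6], and its use to remove cross terms appears in noisy-channel and remote source coding [7], [8]. The inverse of $\mathbf I-\mathbf T$ is analogous to the fundamental matrix of an absorbing Markov chain [9]. The closest calculation is in the proof of [1, Corollary 1], which shows that $\mathbf b=0$ implies $\hat{\mathbf b}=0$. Our step is to make that calculation at every profile and invert it.

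The same matrix shortens the continuity argument behind existence. On a general network we obtain existence when best responses are unique and lie in compact convex sets on which translation probabilities are continuous. We dispense with the best-response hypothesis under the printed assumptions of [1], and for infrequent communication with smooth log-concave sources and smooth translation probabilities. We do not dispense with it in general. The results of [1] on dynamics and translation chains are not revisited.

## II. Problem Statement

There are $N$ agents and a stochastic matrix $\mathbf P$. Agent $i$ has a physical source with density $p_i$ on $(0,1)$, and her strategy is a regular quantizer with $M$ words.

**Definition 1.** A *regular quantizer* $q_i$ is a choice of thresholds and words

$$0=a_i^0<y_i^1<a_i^1<\dots<y_i^M<a_i^M=1,$$

viewed as a point of $\mathbb R^{2M-1}$. It maps the cell $\mathcal R_i^k=(a_i^{k-1},a_i^k]$ to $y_i^k$.

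Given a profile $\mathbf q$, agent $i$ has a true signal $X_i$, an observed signal $\hat X_i$, and an output $Y_i=q_i(\hat X_i)$, whose index we call $K_i$. To generate them, choose $j$ with probability $P_{ij}$.

- If $j=i$, draw $X_i=\hat X_i$ from $p_i$.
- If $j\ne i$, generate the signals of $j$ by the same rule with fresh randomness, and set $X_i=X_j$ and $\hat X_i=Y_j+\eta$.

Given the past, the noise $\eta$ has a density that depends only on the sender and the word sent. It has mean zero and keeps $\hat X_i$ in $(0,1)$.

Let $\mathbf A$ be $\mathbf P$ with its diagonal set to zero, and say that $i$ *hears* $j$ if $A_{ij}>0$. The signals are defined only if the recursion ends almost surely, so we require $\mathbf A^n\to0$. Equivalently, every agent can reach some $j$ with $P_{jj}>0$. The network is *cycle-free* if the relation of hearing has no directed cycle.

The true and observed losses are

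$$\Delta_i=\mathbb E[(X_i-Y_i)^2],\qquad \hat\Delta_i=\mathbb E[(\hat X_i-Y_i)^2].$$

A *best response* of $i$ minimizes $\Delta_i$ with $\mathbf q_{-i}$ fixed. A *Nash equilibrium* is a profile of best responses.

The true and observed *biases* of a word are

$$b_i^k=\mathbb E[(X_i-Y_i)\mathbf 1\{K_i=k\}],\qquad \hat b_i^k=\mathbb E[(\hat X_i-Y_i)\mathbf 1\{K_i=k\}].$$

Thus $\mathbf b=0$ is the *true centroid condition*, $\mathbb E[X_i\mid Y_i]=Y_i$ for all $i$. Likewise $\hat{\mathbf b}=0$ is the *observed centroid condition*, $\mathbb E[\hat X_i\mid Y_i]=Y_i$ for all $i$.

Finally, define the *translation probabilities* and the $NM\times NM$ matrix $\mathbf T$ by

$$t_{ij}^{kl}=\Pr(y_j^l+\eta\in\mathcal R_i^k),\qquad T_{ik,jl}=A_{ij}\,t_{ij}^{kl}.$$

## III. Main Results

We begin with a formula for the loss. For $r=0,1,2$, define vectors $\mathbf m_r$ and $\mathbf s_r$ by

$$m_{r,i}^k=\mathbb E[X_i^r\mathbf 1\{K_i=k\}],\qquad s_{r,i}^k=P_{ii}\int_{\mathcal R_i^k}x^rp_i(x)\,dx.$$

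**Lemma 1.** *The matrix $\mathbf I-\mathbf T$ is invertible, and*

$$\mathbf m_r=(\mathbf I-\mathbf T)^{-1}\mathbf s_r,\qquad \Delta_i=\sum_k\left[m_{2,i}^k-2y_i^km_{1,i}^k+(y_i^k)^2m_{0,i}^k\right].\tag{1}$$

*Proof.* Since $\sum_k t_{ij}^{kl}=1$, we have $\sum_k(\mathbf T^n)_{ik,jl}=(\mathbf A^n)_{ij}\to0$. The entries are nonnegative, so $\mathbf T^n\to0$ and $\mathbf I-\mathbf T$ is invertible. Conditioning on the sender and her word gives $\mathbf m_r=\mathbf s_r+\mathbf T\mathbf m_r$. Expanding the square gives the formula for $\Delta_i$. ∎

Formula (1) replaces the estimates over cycles in the fixed-point argument of [1].

**Proposition 1.** *Let $B=\prod_iB_i$, where each $B_i$ is a nonempty compact convex set of regular quantizers. Suppose that $\mathbf T$ is continuous on $B$. Suppose also that, against each profile in $B$, each agent $i$ has exactly one best response, and that it lies in $B_i$. Then $B$ contains a Nash equilibrium.*

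*Proof.* By (1), the losses are continuous on $B$. The best-response map $B\to B$ therefore has a closed graph, and is continuous by compactness. Brouwer's theorem gives a fixed point. ∎

We return to existence in Sections III-A and III-B. The characterization of equilibria does not use Proposition 1 or those sections. It needs only the following restriction.

**Assumption 1 (social stability).** Each agent $i$ chooses from an open set $Q_i$ of regular quantizers. Whenever $i$ hears $j$, each $t_{ij}^{kl}$ is identically $0$ or identically $1$ on $Q=\prod_iQ_i$.

In words, neither noise nor a permitted change of strategy moves a transmitted word across a listener's threshold. This is the property that [1] draws from its Assumption 3. It is stated there for noiseless words in equation (6), and used with noise in the proof of Corollary 1.

For example, take a reference profile in which senders' words are farther than $\epsilon$ from their listeners' thresholds. The property holds if words and thresholds move by less than $\epsilon/3$ and $|\eta|<\epsilon/3$. The margin $\epsilon/2$ printed in [1] does not suffice by itself, but the printed hypotheses taken together do imply Assumption 1 (Proposition 2).

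**Lemma 2.** *Under Assumption 1, every profile in $Q$ satisfies*

$$\mathbf b-\hat{\mathbf b}=\mathbf T\mathbf b.\tag{2}$$

*Proof.* We have $b_i^k-\hat b_i^k=\mathbb E[(X_i-\hat X_i)\mathbf 1\{K_i=k\}]$, to which the physical signals of $i$ contribute nothing. Suppose that $i$ receives word $l$ from $j$. Then $X_i-\hat X_i=(X_j-Y_j)-\eta$, and the indicator is almost surely the constant $t_{ij}^{kl}$. Since $\eta$ has mean zero, this case contributes $A_{ij}t_{ij}^{kl}b_j^l$. Now sum over $j$ and $l$. ∎

**Theorem 1.** *Under Assumption 1, on any network, a profile in $Q$ satisfies the true centroid condition if and only if it satisfies the observed one. Every Nash equilibrium satisfies both.*

*Proof.* By (2), $\hat{\mathbf b}=(\mathbf I-\mathbf T)\mathbf b$, and this matrix is invertible. That proves the first claim.

On $Q$ the matrix $\mathbf T$ is constant, and $\mathbf s_r$ involves only thresholds. So (1) gives $\partial\Delta_i/\partial y_i^k=-2b_i^k$. This derivative vanishes at an equilibrium because $Q_i$ is open. ∎

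We can now prove the main theorem.

**Theorem 2.** *Let the network be cycle-free and let Assumption 1 hold. A profile $\mathbf q\in Q$ is a Nash equilibrium if and only if each $q_i$ minimizes $\hat\Delta_i$ over $Q_i$ with $\mathbf q_{-i}$ fixed.*

*Proof.* Without cycles, the choice of $q_i$ affects neither the law of $(X_i,\hat X_i)$ nor the biases of the agents whom $i$ hears. In particular, $\partial\hat\Delta_i/\partial y_i^k=-2\hat b_i^k$, so the second condition in the statement forces $\hat{\mathbf b}=0$. By Theorem 1, each of the two conditions therefore implies $\mathbf b=0$ at $\mathbf q$.

So assume that $\mathbf b=0$ at $\mathbf q$, and let agent $i$ switch to any quantizer in $Q_i$. At the new profile, expanding the squares and applying (2) gives

$$\begin{aligned}\Delta_i-\hat\Delta_i&=\mathbb E[X_i^2-\hat X_i^2]-2\,\mathbb E[(X_i-\hat X_i)Y_i]\\&=\mathbb E[X_i^2-\hat X_i^2]-2\sum_k y_i^k\,(\mathbf T\mathbf b)_i^k.\end{aligned}\tag{3}$$

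The sum involves only the biases of agents whom $i$ hears, and these are still zero. The remaining term does not depend on her choice. Her two losses thus differ by a constant on $Q_i$, so they have the same minimizers. ∎

*Remark 1 (other distortions).* Both proofs apply to a Bregman divergence [10], $\phi(x)-\phi(y)-\phi'(y)(x-y)$, with $\phi$ bounded and $\phi''>0$ on $(0,1)$. In the derivatives, replace $2$ by $\phi''(y_i^k)$. In (3), replace squares by $\phi$ and $2y$ by $\phi'(y)$. An aside in [1] extends its results to all symmetric strictly convex distortions, and we do not claim this. For $(x-y)^4$, the conditional-mean conclusion already fails when $N=M=1$ and the source has nonzero third central moment.

### A. The Role of Log-Concavity

Let $D_i(q_i)=\int(x-q_i(x))^2p_i(x)\,dx$ be the loss of an isolated agent. From here on we use one classical result.

**Fact (Trushkin [11], Kieffer [12]).** *If $p_i$ is positive and log-concave on $(0,1)$, then $D_i$ has exactly one stationary point $q_i^\circ$ among regular quantizers. Up to null sets, it is the unique minimizer among all quantizers with at most $M$ words.*

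This lets one read Theorem 2, for profiles in $Q$, with both minimizations taken over all regular quantizers. In [1], best responses are assumed to lie in $Q_i$, so the restriction does not change the equilibria. Observed densities are assumed positive and log-concave. A minimizer of $\hat\Delta_i$ on the open set $Q_i$ is stationary, so the Fact, applied to the observed density, makes it a global minimizer.

The Fact is also cited in [1] for uniqueness of best responses. However, it concerns a fixed, directly observed source, whereas $\Delta_i$ involves a hidden signal and an input that may depend on $q_i$. The next proposition proves [1, Proposition 1] from its printed Assumptions 1 and 2 without that step. It also shows how restrictive they are.

**Proposition 2.** *Suppose that every $p_i$ is positive and log-concave, and that every $\hat X_i$ has a log-concave density at every regular profile. Then $M=1$ or $\mathbf P=\mathbf I$. Consequently a Nash equilibrium in regular quantizers exists, and Assumption 1 holds for any open sets $Q_i$.*

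*Proof.* Suppose that $M\ge2$ and $\mathbf P\ne\mathbf I$. Following links toward a physical source, we find an agent $i$ who hears an agent $j$ with $P_{jj}>0$. For small $\delta$, let $j$ put her first threshold at the median of $p_j$, her first word in $(0,\delta)$, and her other words in $(1-\delta,1)$.

A received word lies in $(0,1)$ and has the sent word as its mean. By Markov's inequality, $\hat X_i$ therefore has mass at least $c=P_{ij}P_{jj}/4$ in each of $(0,2\delta)$ and $(1-2\delta,1)$. Its density reaches $c/(2\delta)$ in both intervals, and by log-concavity is at least that large between them. For small $\delta$ the total mass exceeds one, a contradiction.

If $\mathbf P=\mathbf I$, then $\mathbf q^\circ$ is an equilibrium. If $M=1$, the words $\mathbb E[X_i]$ form one. Assumption 1 is automatic in both cases. ∎

### B. Existence with Infrequent Communication

In view of Proposition 2, we add an existence result in which agents do communicate, possibly around cycles. The Hessian calculation follows an approach going back to Fleischer [13].

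**Proposition 3.** *Let every $p_i$ be positive, continuously differentiable, and log-concave on $(0,1)$. Fix the noise laws and a set of links whose translation probabilities are $C^2$ near $\mathbf q^\circ$. For every neighborhood $U$ of $\mathbf q^\circ$ there is $\delta>0$ with the following property. If $\mathbf P$ uses only these links and $P_{ii}\ge1-\delta$ for all $i$, then $U$ contains a Nash equilibrium of the game over all regular quantizers.*

*Proof.* We first show that $D_i$ has a positive definite Hessian at $q_i^\circ$. Drop the index $i$. At $q^\circ$, words are centroids and thresholds are midpoints. Let $h_k$ be the mass of cell $k$, let $w_0=w_M=0$, and for $0<k<M$ let

$$w_k=p(a^k)(a^k-y^k)=p(a^k)(y^{k+1}-a^k)>0.$$

In the direction that moves thresholds by $\alpha_k$ and words by $\beta_k$, half the second derivative of $D$ is

$$\sum_{k=1}^{M-1}w_k\left[(\alpha_k-\beta_k)^2+(\alpha_k-\beta_{k+1})^2\right]+\sum_{k=1}^M(h_k-w_{k-1}-w_k)\beta_k^2.\tag{4}$$

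The function $\lambda=p'/p$ is nonincreasing. On a cell $(u,v]$ with mass $h$ and centroid $y$, integration by parts gives

$$h=(y-u)p(u)+(v-y)p(v)+\int_u^v(x-y)\big(\lambda(y)-\lambda(x)\big)p(x)\,dx,$$

where $p(0)$ and $p(1)$ are read as limits. The integrand is nonnegative, so $h_k\ge w_{k-1}+w_k$. For $k=1$ this is strict: either the integral is positive, or $\lambda$ is constant on the cell and $p(0)>0$. Thus (4) is nonnegative, and it vanishes only if $\beta_1=0$ and all the $\alpha_k$ and $\beta_k$ are equal. This proves positive definiteness.

Choose closed balls $B_i$ of regular quantizers, centered at $q_i^\circ$, with $B\subset U$. Take them so small that the Hessians remain positive definite and the translation probabilities remain $C^2$. By (1), the Hessian of $\Delta_i$ in $q_i$ is jointly continuous in $(\mathbf P,\mathbf q)$. At $\mathbf P=\mathbf I$ it is the Hessian of $D_i$. So for small $\delta$, each $\Delta_i$ is strictly convex in $q_i$ on $B$.

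The function $D_i$ is continuous on the compact closure of the set of regular quantizers. By the Fact, there is $\gamma>0$ with $D_i\ge D_i(q_i^\circ)+\gamma$ outside $B_i$. Also $|\Delta_i-D_i|\le\delta$ everywhere, since squared errors are at most one. When $2\delta<\gamma$, the quantizer $q_i^\circ$ therefore beats every quantizer outside $B_i$. The unique minimizer on $B_i$ is then the unique best response, and Proposition 1 applies. ∎

## IV. Numerical Example

Whether the equivalence extends to networks with cycles is asked in [1]. Under Assumption 1 alone it does not.

Take $N=M=2$, $P_{12}=P_{21}=\delta>0$, $p_1(x)=1$, and $p_2(x)=2x$. With $g=(\sqrt5-1)/2$, the isolated optima are:

| Agent | First word | Threshold | Second word |
|---|---|---|---|
| 1 | $0.25$ | $0.5$ | $0.75$ |
| 2 | $2g/3\approx0.412$ | $g\approx0.618$ | $4g/3\approx0.824$ |

For words near these values, use one fixed zero-mean noise density supported in $[-0.05,0.05]$. On a small product neighborhood $Q$ of $\mathbf q^\circ$, translation preserves the index of a word, so Assumption 1 holds. For small $\delta$, Proposition 3 supplies equilibria in $Q$ that tend to $\mathbf q^\circ$ as $\delta\to0$.

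An agent's signal originates at her own source with probability $1/(1+\delta)$, and it keeps the index assigned at its origin. Hence $a_1^1$ enters $\Delta_1$ only through the term $D_1/(1+\delta)$, and $\partial D_1/\partial a_1^1=0$ at equilibrium. On the other hand,

$$\hat\Delta_1=(1-\delta)D_1+\delta\Big(\mathbb E[\eta^2]+\sum_l\Pr(K_2=l)\,(y_2^l-y_1^l)^2\Big),$$

and $\partial\Pr(K_2=1)/\partial a_1^1=\delta/(1+\delta)$. At equilibrium, therefore,

$$\frac{\partial\hat\Delta_1}{\partial a_1^1}=\frac{\delta^2}{1+\delta}\left[(y_2^1-y_1^1)^2-(y_2^2-y_1^2)^2\right].$$

The bracket tends to approximately $0.021$. So for small $\delta$, agent 1 is not minimizing her observed loss: she can lower it by changing which words come back to her.

These equilibria still have midpoint thresholds, and by Theorem 1 they satisfy the observed centroid condition. They are thus fixed points of the Lloyd-Max iteration on observed signals, so the example does not conflict with the numerical convergence reported in [1].

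## V. Conclusion

Under social stability, the true bias of a word is its observed bias plus the biases it inherits from other speakers. This gives both centroid conditions at every equilibrium and, without cycles, the equivalence of the two design objectives. Neither conclusion needs log-concavity. It remains open here whether log-concave sources guarantee a pure equilibrium when communication around cycles is frequent.
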